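\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Multi-Basis Few-Spikes Neurons Approximate Transformer Nonlinearities\\ with Optimal Error $\Theta(1/(N2^T))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-free conversion of Transformers to spiking networks can replace each nonlinearity by $N$ parallel few-spikes bases that run for $T$ timesteps. The available error bound for this architecture has a parametric term $1/(NT)$. We determine the best error that it can reach when thresholds, resets and intensities are chosen freely. For every nonconstant analytic operation in any fixed number of variables, including GELU, Softmax, LayerNorm and multiplication, the optimal error is $\Theta(1/(N2^T))$ once $N\ge 2^{C\sqrt T}$. In one variable we also find the exact constant: with only $3NT$ parameters, the neuron is asymptotically as accurate as the best step function with $N(2^T-1)$ free breakpoints. A second construction covers smaller populations. It reaches $n$ bits of accuracy with $n^{O(\log\log n)}$ bases and $n^{O(1)}$ timesteps. With a fixed number $N$ of bases it converges with order $\Omega(N/\log N)$, which is optimal up to the logarithm among coarse-to-fine schedules. All constructions are explicit and use one layer with a linear readout.
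\end{abstract}

\section{Introduction}
ANN-to-SNN conversion turns a pretrained network into a spiking one without repeating its training. For Transformers the hard part is the nonlinear operations, which have to be reproduced accurately from short binary spike trains.

The few-spikes (FS) neuron of St\"ockl and Maass~\cite{fs} has a time-dependent threshold, reset and spike intensity. A binary schedule computes ReLU with error $O(2^{-T})$ in $T$ timesteps. For curved activations the schedule is fitted numerically. Wang et al.~\cite{mbe} found that the fit is sensitive to initialization and poor where the curvature is large. Their multi-basis exponential decay (MBE) neuron therefore sums $N$ parallel FS bases with geometric schedules. Their error bound has a parametric term of order $1/(NT)$, and they use it to argue that bases can substitute for timesteps. They treat operations of several variables by additional stages that multiply spike trains.

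This leaves the basic design question open. How much accuracy does a timestep buy, how much does a basis buy, and is the exponential precision of the ReLU schedule available for the operations that Transformers use? We answer this for the multi-basis architecture with free FS schedules. Our contributions are the following.

\begin{itemize}
\item We prove that the optimal error is $\Theta(1/(N2^T))$ for every nonconstant analytic operation, once $N\ge2^{C\sqrt T}$. Each timestep adds one bit of accuracy, and so does each doubling of $N$. The law holds in every fixed dimension, without products of spikes.
\item In one variable we obtain the exact leading constants of the uniform error and of the mean absolute error.
\item We show that the total size $NT$ needed for error $\varepsilon$ is almost polynomial in $\log(1/\varepsilon)$.
\item We show that $N$ bases achieve error $T^{-\Omega(N/\log N)}$ as $T\to\infty$, and that coarse-to-fine schedules cannot beat $T^{-O(N)}$.
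\end{itemize}

\section{Related Work}
The closest work falls into two groups.

\textit{\textbf{Spiking approximation of nonlinear operations.}}
Besides FS and MBE neurons, conversion methods use groups of neurons fitted to an operator~\cite{sta}, or assign input intervals to separate FS sub-neurons~\cite{las}. A recent method adds a decoder for spike co-occurrences~\cite{csnd}. Yuan et al.~\cite{yuan} bound the error of modular spiking operators, whose exponential unit has error $O(K^{-2})$ with $K$ linear segments. Tang~\cite{nexus} obtains floating-point accuracy with multilayer gate circuits on bit-encoded inputs. Nguyen et al.~\cite{nguyen} prove that a leaky integrate-and-fire (LIF) neuron with static input creates only $O(T^2)$ input regions. We know of no earlier superpolynomial rate for general analytic functions by one layer of FS neurons.

\textit{\textbf{Approximation through binary digits.}}
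Expanding a function in products of input bits is a known device in table-and-addition arithmetic~\cite{ht,dt}. Counting the significant products by integer partitions was used in quasi-Monte Carlo integration by Pan and Owen~\cite{po}; see also Suzuki~\cite{suzuki}. Our first construction borrows both ideas. It adds a way to compute the products through resets at no cost in latency, and an allocation of bases that loses only a constant factor. Our second construction uses the evaluation and interpolation idea of Toom~\cite{toom}, applied to the weights of a bit count. The asymptotics of free-knot step functions are classical~\cite{devore}. Deep ReLU networks converge superpolynomially for analytic functions~\cite{yarotsky,ewang}, by composition across layers.

\section{Preliminary \& Problem Analysis}
\subsection{Preliminary}
Let $x\in\Omega=[0,1)^D$. An FS \emph{basis} starts from a potential $u[0]$ that is an affine function of $x$. For $t=0,\dots,T-1$ it computes
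\begin{equation}
s[t]=\mathbf 1\{u[t]\ge V[t]\},\qquad u[t+1]=u[t]-r[t]s[t],
\end{equation}
and it outputs $\sum_t d[t]s[t]$. The thresholds $V[t]$, resets $r[t]$ and intensities $d[t]$ are real numbers. A \emph{multi-basis neuron} $\hat F$ is the sum of $N$ bases, with the readout weights absorbed into the intensities. The MBE neuron is the case of geometric sequences $V,r,d$.

A shift or positive rescaling of $u[0]$ can be absorbed into $V$ and $r$. For $D=1$, all our constructions can therefore be run with $u[0]=x$, as in~\cite{mbe}. They use only nonnegative resets.

We study the optimal error
\[
E_p(F;N,T)=\inf_{\hat F}\|F-\hat F\|_{L^p(\Omega)},\qquad p\in\{1,\infty\}.
\]
It is nonincreasing in $N$ and $T$, and $E_1\le E_\infty$. Here $E_1$ is the mean absolute error of~\cite{mbe} for uniform inputs.

We call $F$ \emph{analytic} if it is real analytic on a neighbourhood of $[0,1]^D$. After rescaling a bounded input range, this covers GELU, SiLU, Tanh, $e^x$, products, and $1/x$ and $1/\sqrt x$ away from zero. It also covers each coordinate of Softmax, and of LayerNorm with a positive stability constant. Logarithms are to base 2. We write $b_i=b_i(y)$ for the binary digits of $y\in[0,1)$, so that $\sum_{i\le n}b_i2^{-i}=2^{-n}\lfloor 2^ny\rfloor$.

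\subsection{Problem Analysis}
\paragraph{Approximation Error Analysis}
Along any line, a basis has at most $2^T-1$ breakpoints. This limits every schedule, including the MBE schedule, however it is trained.

\begin{theorem}[Resolution Bound]\label{thm:lower}
If $F\in C^1([0,1]^D)$ is nonconstant, there is $c>0$ such that $E_1(F;N,T)\ge c/(N2^T)$ for all $N,T\ge1$.
\end{theorem}

The proof is in Appendix A. With the region count of~\cite{nguyen}, the same argument gives the much larger lower bound $c/(NT^2)$ for a layer of $N$ LIF neurons.

\paragraph{The Curvature Bottleneck}
Linear functions attain Theorem~\ref{thm:lower}. For $h>0$, the schedule
\begin{equation}\label{eq:ramp}
V[t]=\alpha+h2^{T-1-t},\qquad r[t]=h2^{T-1-t},\qquad d[t]=\eta2^{T-1-t}
\end{equation}
outputs $\eta\min\{2^T-1,\max\{0,\lfloor(x-\alpha)/h\rfloor\}\}$. This is a \emph{ramp} with $2^T-1$ equally spaced jumps of size $\eta$.

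Placing one ramp on each of about $N$ intervals approximates a smooth function with error $O(N^{-2}+N^{-1}2^{-T})$. The first term comes from curvature and dominates until $N\approx2^T$. This design needs about $\varepsilon^{-1/2}$ bases for error $\varepsilon$, at any latency. To avoid that cost, we let the bases overlap and divide among them the interactions between digits.

\section{Method}
We give two constructions. Gated bases reach the resolution bound. Counting bases use more timesteps and far fewer bases.

\subsection{Gated Bases}
The binary schedule reads $b_i$ with threshold and reset $2^{-i}$. Suppose that this reset is doubled. A spike then makes the potential negative, and the basis never fires again. Doubling the resets at a set $R$ of positions thus multiplies all later spikes by
\[
c_R=\prod_{j\in R}(1-b_j),
\]
with no additional timestep. A smooth function can be expanded in these products, and only $2^{O(\sqrt n)}$ sets $R$ matter at $n$ bits of accuracy. Define
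\[
|g|_*=\sup_{k\ge0}\,2^{-k^2/8}\|g^{(k+1)}\|_{L^\infty[0,1]},\qquad C_0=\prod_{i\ge1}(1+2^{-i/4}).
\]
By Cauchy's estimates, $|g|_*$ is finite for analytic $g$.

\begin{lemma}[Gated Expansion]\label{lem:gate}
Let $g\in C^\infty[0,1]$ with $|g|_*<\infty$. Let $n\ge1$ and $T\ge2$ be integers, and let $\Lambda\ge1$. There is a neuron with scalar input, $T$ timesteps and at most $4C_02^{n-T}+2^{5\sqrt n}$ bases that approximates $g$ on $[0,1)$ within $2C_0|g|_*2^{-n}$ and vanishes on $[-\Lambda,\Lambda]\setminus[0,1)$.
\end{lemma}

The proof is in Appendix B.

\paragraph{Approximation Error Analysis}
An analytic operation of several variables is a rapidly convergent sum of cosines of linear projections. Applying Lemma~\ref{lem:gate} to each projection gives our main result.

\begin{theorem}[Optimal Error Law]\label{thm:main}
Let $F$ be nonconstant and analytic on $[0,1]^D$. There are $c,C,N_0>0$, depending only on $F$, such that for all $T\ge2$ and $N\ge N_02^{12\sqrt T}$,
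\[
\frac{c}{N2^T}\le E_1(F;N,T)\le E_\infty(F;N,T)\le\frac{C}{N2^T}.
\]
For $F(x_1,x_2)=x_1x_2$, the condition $N\ge N_0T$ suffices.
\end{theorem}

In one variable, a vanishing fraction of the bases can correct the curvature while all the others act as ramps. This determines the constants.

\begin{theorem}[Exact Constants]\label{thm:exact}
Let $f$ be nonconstant and analytic on $[0,1]$. As $N2^{-12\sqrt T}\to\infty$, uniformly in $T\ge2$,
\[
E_\infty(f;N,T)=(1+o(1))\frac{\int_0^1|f'|}{2N(2^T-1)},\qquad
E_1(f;N,T)=(1+o(1))\frac{\bigl(\int_0^1\sqrt{|f'|}\bigr)^2}{4N(2^T-1)}.
\]
\end{theorem}

The proofs are in Appendices C and D. The theorems have three consequences for conversion.

\textbf{Latency.} Error $\varepsilon$ is reached with $T=\lceil\log(1/\varepsilon)\rceil$ and $N=2^{O(\sqrt{\log(1/\varepsilon)})}=\varepsilon^{-o(1)}$. Every neuron with this error and $\varepsilon^{-o(1)}$ bases needs $T\ge(1-o(1))\log(1/\varepsilon)$.

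\textbf{Multi-variable operations.} Softmax, LayerNorm and multiplication obey the same law as a scalar activation, in a single stage. The dimension affects only $c$, $C$ and $N_0$.

\textbf{Initialization.} Nothing is fitted. In Lemma~\ref{lem:gate} the thresholds and resets do not depend on the target, and the intensities are sums of its finite differences.

\paragraph{Relation to Exponential Decay}
A small change to the MBE neuron already gives error $O(2^{-T})$ for analytic $f$ of one variable. The thresholds stay at $V[t]=2^{-t-1}$ and the intensities stay geometric. The resets equal the thresholds, except that at most $2\sqrt T$ of them are doubled in each basis. Then $T2^{5\sqrt T}$ bases and a constant output bias suffice (Appendix B).

\subsection{Counting Bases}
A basis can also store a small integer in the leading part of its potential while it reads the remaining digits. It then acts as an ordered decision diagram.

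\begin{lemma}[Counting Basis]\label{lem:count}
Let $W_1,\dots,W_n\ge0$ and $w$ be integers with $\sum_iW_i<w$, and let $G:\{0,\dots,w-1\}\to\mathbb R$. One basis with $(2n+1)w$ timesteps outputs $G(\sum_iW_ib_i(y))$ for all $y\in[0,1)$.
\end{lemma}

The input itself has weights $W_i=2^{n-i}$, which are too large for this lemma. However, a polynomial of a count with large weights is a linear combination of the same polynomial of counts with much smaller weights. Iterating this identity gives the next lemma.

\begin{lemma}[Polynomial Reproduction]\label{lem:poly}
Let $n\ge5$, and let $p$ be a polynomial of degree at most $k$, where $k\ge1$. A neuron with $N\le(kn)^{\lceil\log\log n\rceil+2}$ and $T\le3n^2(kn)^5$ outputs exactly $p(2^{-n}\lfloor2^ny\rfloor)$ for all $y\in[0,1)$.
\end{lemma}

\paragraph{Approximation Error Analysis}
Lemma~\ref{lem:poly} reduces the population needed for $n$ bits from $2^{O(\sqrt n)}$ to almost polynomial in $n$.

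\begin{theorem}[Almost Polylogarithmic Size]\label{thm:size}
For every analytic $F$ on $[0,1]^D$ there is $C$ such that, for all $n\ge C$, uniform error $2^{-n}$ is attained with $T\le n^C$ and $N\le n^{C\log\log n}$.
\end{theorem}

Both lemmas and the theorem are proved in Appendix E. By Theorem~\ref{thm:lower}, a nonconstant $F$ needs $NT\ge n-O(1)$.

Finally, suppose that $N$ is fixed and $T$ grows. Call a basis with $u[0]=x$ \emph{$P$-coarse-to-fine}, for $P\ge1$, if $r[t]=m_t2^{-e_t}$ with integers $|m_t|\le P$ and $e_0\le e_1\le\cdots$. Its thresholds and intensities are unrestricted. Floating-point resets of nonincreasing magnitude have this form, with $\log P$ the length of the significand.

\begin{theorem}[Order of Convergence]\label{thm:order}
Let $f$ be analytic on $[0,1]$ and not affine. There are $c,C>0$, depending only on $f$, with the following properties.
\begin{enumerate}
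\item[(a)] If $N\ge4$ and $\log T\ge CN\log^2N$, then $N$ bases that are $T$-coarse-to-fine attain uniform error at most $C\,T^{-N/(48\log N)}$.
\item[(b)] For all $N$, $T$ and $P$, every sum of $N$ bases that are $P$-coarse-to-fine has $L^1$ error at least $c\,(5T^2P)^{-3N}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix F.

\section{Comparative Study}
Table~\ref{tab:cost} compares the resources needed for $n$ bits of accuracy.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & Bases $N$ & Timesteps $T$\\
\midrule
Parametric term of the MBE bound~\cite{mbe} & \multicolumn{2}{c}{$NT\approx2^n$}\\
LIF layer (lower bound, from~\cite{nguyen}) & \multicolumn{2}{c}{$NT^2=\Omega(2^n)$}\\
One ramp per interval & $O(2^{n/2})$ & $n/2+O(1)$\\
\midrule
Gated bases (Theorem~\ref{thm:main}) & any $N\ge2^{C\sqrt n}$, up to $2^n$ & $n-\log N+O(1)$, optimal\\
Counting bases (Theorem~\ref{thm:size}) & $n^{O(\log\log n)}$ & $n^{O(1)}$\\
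Counting bases (Theorem~\ref{thm:order}) & fixed, $N\ge 4$ & $2^{O(n\log N/N)}$\\
\bottomrule
\end{tabular}
\caption{Cost of error $2^{-n}$ for a fixed nonaffine analytic activation.}
\label{tab:cost}
\end{table}

The results are asymptotic. Their constants are large, so they do not predict accuracy at $N=4$ and $T=16$. They assume exact real parameters, and the interpolation weights of counting bases can be very large. The upper bounds are not claimed for strictly geometric MBE schedules. We have not shown that the threshold $2^{O(\sqrt T)}$ in Theorem~\ref{thm:main}, or the factor $\log\log n$ in Theorem~\ref{thm:size}, is necessary.

\section{Conclusion}
Once a multi-basis FS neuron has $2^{C\sqrt T}$ bases, neither curvature nor the presence of several variables changes its optimal rate. The error is of order $1/(N2^T)$, which is the limit set by the number of breakpoints. With longer schedules, almost polylogarithmically many bases suffice. Both gains come from the resets, which can gate later spikes or store a count.

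\appendix
\section{Proof of Theorem~\ref{thm:lower}}
Restrict a basis to a line. By induction on $t$, the inputs with a given sequence of first $t$ spikes form an interval on which $u[t]$ is affine, since the next threshold splits such an interval into at most two. A basis therefore has at most $2^T-1$ breakpoints. Apart from its breakpoints, $\hat F$ is constant on at most $N(2^T-1)+1\le N2^T$ intervals.

If $\psi\in C^1$ satisfies $|\psi'|\ge\gamma$ on an interval $I$, then for every constant $a$,
\begin{equation}\label{eq:basic}
\int_I|\psi-a|\ge\gamma|I|^2/4.
\end{equation}
Indeed, $|\psi(y)-a|\ge\gamma|y-y_0|$, where $y_0$ minimizes $|\psi-a|$ on the closure of $I$.

Choose a coordinate $j$ and a subcube of side $\delta$ on which $|\partial_jF|\ge\gamma>0$. By \eqref{eq:basic} and Cauchy--Schwarz, the error integrated along each segment of this cube in direction $j$ is at least $\gamma\delta^2/(4N2^T)$. Integrating over the other coordinates proves the theorem. \qed

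\section{Proof of Lemma~\ref{lem:gate}}
\paragraph{Expansion}
For a finite set $S$ of positive integers, let $\sigma(S)=\sum_{i\in S}i$, and set $\max\emptyset=0$. Put $\tilde g(z)=g(1-z)$ and $\Delta_i\tilde g(z)=\tilde g(z+2^{-i})-\tilde g(z)$. The coefficients $a_S=(\prod_{i\in S}\Delta_i)\tilde g(0)$ satisfy $|a_S|\le2^{-\sigma(S)}\|g^{(|S|)}\|_\infty$.

Write a nonempty $S$ as $R\cup\{i\}$ with $i>\max R$. Since $\sigma(R)\ge|R|^2/2$,
\begin{equation}\label{eq:coef}
|a_{R\cup\{i\}}|\le|g|_*\,2^{-3\sigma(R)/4-i}.
\end{equation}
Also $\sum_R2^{-\sigma(R)/4}=C_0$, so the coefficients are absolutely summable. For every $m$,
\[
\tilde g\Bigl(\sum_{i\le m}(1-b_i)2^{-i}\Bigr)=\prod_{i\le m}\bigl(1+(1-b_i)\Delta_i\bigr)\tilde g(0)=\sum_{S\subseteq\{1,\dots,m\}}a_Sc_S.
\]
Letting $m\to\infty$ gives $g(y)=\sum_Sa_Sc_S$ on $[0,1)$.

\paragraph{Truncation}
Let $n_R=n-\lceil\sigma(R)/2\rceil$. Keep $a_\emptyset$ and the terms with $i\le n_R$. By \eqref{eq:coef}, the discarded terms total at most
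\[
|g|_*\sum_R2^{-3\sigma(R)/4}\,2^{-n_R}\le2C_0|g|_*2^{-n}.
\]
Call $R$ \emph{active} if $n_R>\max R$. The retained sum is $\sum_{R\text{ active}}G_R$, where
\[
G_R=c_R\sum_{\max R<i\le n_R}a_{R\cup\{i\}}(1-b_i)
\]
and $a_\emptyset$ is added to $G_\emptyset$. An active set has $\sigma(R)<2n$. For every $\theta>0$, the number of sets with $\sigma(R)<2n$ is at most
\[
e^{2n\theta}\prod_{i\ge1}(1+e^{-\theta i})\le e^{2n\theta+1/\theta}.
\]
Taking $\theta=(2n)^{-1/2}$ bounds this number by $2^{5\sqrt n}$.

\paragraph{Realization}
Fix an active $R$, and let $q=\max\{0,n_R-T+2\}\le n_R$. We use one basis for each dyadic interval $I=[\alpha,\alpha+2^{-q})\subseteq[0,1)$. It will output $G_R\mathbf 1_I$.

The digits $b_1,\dots,b_q$ are constant on $I$. If $b_j=1$ there for some $j\in R$ with $j\le q$, then $G_R=0$ on $I$ and no basis is needed. Otherwise there is a constant $\kappa_I$ such that, on $I$,
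\begin{equation}\label{eq:block}
G_R=c_R\Bigl(\kappa_I-\sum_{\max\{q,\max R\}<i\le n_R}a_{R\cup\{i\}}b_i\Bigr).
\end{equation}
Start from $u[0]=y$ and use the following $n_R-q+2\le T$ steps.
\begin{center}
\begin{tabular}{llll}
\toprule
Step & Threshold & Reset & Intensity\\
\midrule
entry & $\alpha+2^{-q}$ & $2\Lambda$ & $0$\\
$i=q+1,\dots,n_R$ & $\alpha+2^{-i}$ & $2^{1-i}$ if $i\in R$, else $2^{-i}$ & $-a_{R\cup\{i\}}$ if $i>\max R$, else $0$\\
exit & $\alpha$ & $0$ & $\kappa_I$\\
\bottomrule
\end{tabular}
\end{center}
Call the basis \emph{silent} when $u<\alpha$. A silent basis never fires again. For $y\in[-\Lambda,\Lambda]$, the basis is silent after the entry step exactly when $y\notin I$.

If it is not silent before step $i$, then by induction $u-\alpha=\sum_{j\ge i}b_j2^{-j}<2^{1-i}$. It therefore fires exactly when $b_i=1$, and that spike silences it exactly when $i\in R$. The exit step fires exactly when the basis is not silent. The output is thus \eqref{eq:block} on $I$ and zero elsewhere.

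The set $R$ uses at most $2^q\le1+4\cdot2^{n-T}2^{-\sigma(R)/2}$ bases. Summing over the active sets proves the lemma. \qed

\paragraph{The Geometric Variant}
Take $n=T$. For each $R\subseteq\{1,\dots,T\}$ with $\sigma(R)<2T$, run only the steps $i=1,\dots,T$ with $\alpha=0$. Here $|R|\le2\sqrt T$, and the spike at step $i>\max R$ equals $c_Rb_i$. Apply $c_{R\cup\{i\}}=c_R-c_Rb_i$ repeatedly. This writes each retained product as $1$ minus a sum of such spikes. By invertibility of the Vandermonde matrix, each single spike is a linear combination of the outputs of $T$ copies of its basis whose geometric intensities have distinct ratios in $(0,1)$. Hence $T2^{5\sqrt T}$ bases and a bias realize the retained sum.

\section{Proof of Theorem~\ref{thm:main}}
We use a standard Fourier expansion.

\begin{lemma}\label{lem:ridge}
An analytic $F$ can be written on $\Omega$ as $F(x)=a_0+\sum_{\nu\ge1}g_\nu(\ell_\nu(x))$. Here $\ell_\nu:\Omega\to[0,1)$ is affine, $g_\nu(y)=a_\nu\cos(\omega_\nu y+\varphi_\nu)$, and
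\[
|a_\nu|\le C\exp(-c\nu^{1/(2D)}),\qquad1\le\omega_\nu\le C\nu^{1/D},
\]
with $c,C>0$ depending on $F$.
\end{lemma}

\begin{proof}
Every neighbourhood of $[0,1]^D$ supports a smooth cutoff $\chi$ that equals $1$ on the cube and satisfies $|\partial_j^k\chi|\le A^{k+1}(k!)^2$ for some $A$ and all $j,k$~\cite[Sections 1.3--1.4]{hormander}. Take its support to be compact inside $(-1,2)^D$ and inside the domain of analyticity. By Cauchy's estimates and Leibniz' rule, $\chi F$ satisfies the same bound with a larger $A$.

Extend $\chi F$ with period 3. Integrating by parts $k$ times bounds its Fourier coefficient at $\xi\in\mathbb Z^D\setminus\{0\}$ by $A(Ak^2/|\xi|_\infty)^k$. Choosing $k=\lfloor\sqrt{|\xi|_\infty/(2A)}\rfloor$ gives the bound $C\exp(-c|\xi|_\infty^{1/2})$.

Combine the frequencies $\pm\xi$ and list the pairs by increasing $|\xi|_\infty$, so that $|\xi_\nu|_\infty\asymp\nu^{1/D}$. For $D=1$ take $\xi_\nu>0$. Set $\ell_\nu(x)=\frac12+\xi_\nu\cdot x/(3|\xi_\nu|_1)$ and $\omega_\nu=2\pi|\xi_\nu|_1$.
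\end{proof}

There is $\nu_n=O(n^{2D})$ with $\sum_{\nu>\nu_n}|a_\nu|\le2^{-n}$. Maximizing over $k$ gives $|g_\nu|_*\le|a_\nu|\,\omega_\nu2^{2\log^2\omega_\nu}$, and so $\sum_\nu\nu^2|g_\nu|_*<\infty$.

For $\nu\le\nu_n$, apply Lemma~\ref{lem:gate} to $g_\nu$, with input $\ell_\nu(x)$ and with $n-\lceil2\log\nu\rceil$ in place of $n$. This integer is positive when $n$ is large. One more basis supplies $a_0$. The total error is at most
\[
2^{-n}+4C_02^{-n}\sum_\nu\nu^2|g_\nu|_*=O(2^{-n}).
\]
For some $C_1\ge1$ depending on $F$, the number of bases is at most
\[
1+\sum_{\nu\le\nu_n}\bigl(4C_02^{n-T}\nu^{-2}+2^{5\sqrt n}\bigr)\le C_1\bigl(2^{n-T}+2^{6\sqrt n}\bigr).
\]
Given $N\ge N_02^{12\sqrt T}$, choose
\begin{equation}\label{eq:n}
n=T+\lfloor\log(N/(2C_1))\rfloor.
\end{equation}
Then $C_12^{n-T}\le N/2$. If $N_0$ is large, then $n$ is large and
\[
6\sqrt n\le6\sqrt T+6\sqrt{\log N}\le\tfrac12\log N+6\sqrt{\log N}\le\log(N/(2C_1)).
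\]
So at most $N$ bases are used, and $2^{-n}\le4C_1/(N2^T)$. The lower bound is Theorem~\ref{thm:lower}.

For multiplication, use $4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2$ and rescale both arguments into $[0,1)$. For a quadratic $g$, only the at most $n+1$ active sets with $|R|\le1$ contribute. The number of bases is then at most $C_1(2^{n-T}+n)$. With \eqref{eq:n}, this is at most $N$ when $N\ge N_0T$. \qed

The choice \eqref{eq:n} can also be made directly in Lemma~\ref{lem:gate}. With absolute constants $C$ and $N_0$, that lemma then gives
\begin{equation}\label{eq:local}
\text{error at most }C|g|_*/(N2^T)\quad\text{with $N$ bases, whenever }N\ge N_02^{12\sqrt T}.
\end{equation}

\section{Proof of Theorem~\ref{thm:exact}}
Let $M=N(2^T-1)$, which tends to infinity. Divide $[0,1)$ into $K$ equal cells $[j/K,(j+1)/K)$. We first take the limit in the theorem with $K$ fixed, and then let $K\to\infty$.

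\paragraph{Lower Bounds}
A neuron is a step function with at most $M$ breakpoints. Let $\varepsilon$ be its uniform error. Add the finitely many zeros of $f'$ as breakpoints. On each resulting interval, $f$ is monotone and varies by at most $2\varepsilon$. Hence $\int|f'|\le2\varepsilon(M+O(1))$.

For the $L^1$ error, add the cell boundaries instead. This gives at most $M+K$ intervals $I$. Let $\gamma_I$ be the infimum of $|f'|$ on the cell containing $I$. By \eqref{eq:basic} and Cauchy--Schwarz, the error is at least
\[
\frac14\sum_I\gamma_I|I|^2\ge\frac{\bigl(\sum_I\sqrt{\gamma_I}\,|I|\bigr)^2}{4(M+K)}.
\]
The sum in the numerator is the lower Riemann sum of $\sqrt{|f'|}$ over the $K$ cells.

\paragraph{Upper Bounds}
Let $K$ be large and put $\delta=K^{-1/2}$. Let $\bar f$ be the piecewise linear interpolant of $f$ at the cell boundaries, with slope $\mu_j$ on cell $j$.

The functions $g_j(y)=(f-\bar f)((j+y)/K)$ satisfy $\|g_j'\|_\infty\le K^{-2}\|f''\|_\infty$, and $\|g_j^{(k)}\|_\infty\le K^{-2}\|f^{(k)}\|_\infty$ for $k\ge2$. So $|g_j|_*=O(K^{-2})$. Apply \eqref{eq:local} to each $g_j$, with input $Kx-j$, with $\Lambda=K$, and with $\lfloor\delta N/K\rfloor$ bases. Its hypothesis eventually holds. Each of these neurons vanishes outside its own cell. Thus at most $\delta N$ bases approximate $f-\bar f$ uniformly within $O(K^{-1/2}/M)$, where the implied constant depends only on $f$.

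To approximate $\bar f$, choose weights $\theta_j\ge0$ that sum to one and are positive when $\mu_j\neq0$. Cells with $\mu_j=0$ need no bases. Give every other cell $N_j=\lceil(1-2\delta)\theta_jN\rceil$ ramps \eqref{eq:ramp}. Divide it into $M_j=N_j(2^T-1)$ equal parts, and let the ramps place a jump of size $\mu_j/(KM_j)$ at each midpoint. One more basis supplies $f(0)$. The total number of bases is at most $(1-\delta)N+K+1$, which is eventually at most $N$.

This staircase agrees with $\bar f$ at the ends of all the parts. On cell $j$, its uniform error is $|\mu_j|/(2KM_j)$ and its integrated error is $|\mu_j|/(4K^2M_j)$. Take $\theta_j\propto|\mu_j|$ for the uniform norm and $\theta_j\propto\sqrt{|\mu_j|}$ for the $L^1$ norm. The respective errors are at most
\[
\frac{K^{-1}\sum_j|\mu_j|}{2(1-2\delta)M}\qquad\text{and}\qquad\frac{\bigl(K^{-1}\sum_j\sqrt{|\mu_j|}\bigr)^2}{4(1-2\delta)M}.
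\]
By the mean value theorem, the two sums are Riemann sums of $|f'|$ and $\sqrt{|f'|}$. Letting $K\to\infty$ completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:poly} and Theorem~\ref{thm:size}}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $Z_m=\sum_{i\le m}W_ib_i$ and $y_m=\sum_{i>m}b_i2^{-i}<2^{-m}$. Start from $u[0]=w+y$. We arrange that after round $m$,
\[
u=2^{-m}(w+Z_m)+y_m.
\]
Put $h=2^{-m}$. Before round $m$ we have $u=h(2w+j^*)+y_m$, where $j^*=2Z_{m-1}+b_m\le2w-1$. The round has one step for each $j=2w-1,\dots,0$, in this order. That step has intensity $0$, threshold $h(2w+j)$ and reset $h(w+j-z_j)$, where
\[
z_j=\min\{w-1,\ \lfloor j/2\rfloor+W_m\cdot(j\bmod2)\}.
\]
The first spike occurs at $j=j^*$, where $z_j=Z_m$. It leaves $u=h(w+Z_m)+y_m<2wh$, so there is no other spike in the round.

After round $n$, with $h=2^{-n}$, run the steps $j=w-1,\dots,0$ with threshold $h(w+j)$, reset $hw$ and intensity $G(j)$. Only the step $j=Z_n$ fires.
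\end{proof}

The resets in round $m$ are positive integer multiples of $2^{-m}$, with multipliers at most $3w\le(2n+1)w$. The same holds for the final steps with $m=n$. After moving the bias $w$ into the thresholds, the basis is therefore $T$-coarse-to-fine whenever $T\ge(2n+1)w$.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $H=kn$ and $G(Z)=p(2^{-n}Z)$. Say that $W\in\mathbb Z_{\ge0}^n$ has \emph{height at most $h$} if all its entries are less than $H^h$. The target is $G(W\cdot b)$ with $W_i=2^{n-i}$, which has height at most $n$.

Suppose that $W$ has height at most $h$, where $1\le h\le n$. Put $m=\lceil\sqrt h\rceil$ and $B=H^m$. Then $W_i<B^m$, so $W_i=Q_i(B)$ for a polynomial $Q_i$ of degree less than $m$ with coefficients in $\{0,\dots,B-1\}$. For fixed $b$, the polynomial $z\mapsto G(\sum_ib_iQ_i(z))$ has degree at most $k(m-1)<H$. Lagrange interpolation at $0,\dots,H-1$, evaluated at $B$, gives
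\[
G(W\cdot b)=\sum_{j=0}^{H-1}\lambda_j\,G\Bigl(\sum_iQ_i(j)b_i\Bigr),
\]
with $\lambda_j$ independent of $b$. The new weights are nonnegative integers, and
\[
Q_i(j)\le(B-1)(j+1)^{m-1}<H^{2m-1}.
\]
One stage thus replaces a term of height at most $h$ by $H$ terms of height at most $2\lceil\sqrt h\rceil-1$. This bound is at most $3\sqrt h$. It is also at most $n$, because $n\ge5$, so the stage can be repeated.

After $J$ stages the height is at most $9n^{2^{-J}}$, which is at most $18$ for $J=\lceil\log\log n\rceil$. Two more stages reduce it to $9$ and then to $5$. We obtain $H^{J+2}$ terms whose weights are below $H^5$. Lemma~\ref{lem:count} with $w=nH^5$ realizes each term by one basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Use Lemma~\ref{lem:ridge} and keep the terms with $\nu\le\nu_n=O(n^{2D})$. They have $\omega_\nu=O(n^2)$. Choose $k=O(n^2)$ with $k\ge n$ and $k\ge2e\omega_\nu$ for all of them.

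The Taylor polynomial $p_\nu$ of $g_\nu$ at $0$ of degree $k$ has error at most $|a_\nu|(e\omega_\nu/(k+1))^{k+1}\le|a_\nu|2^{-n}$ on $[0,1]$. Hence
\[
|g_\nu(y)-p_\nu(2^{-n}\lfloor2^ny\rfloor)|\le|a_\nu|(1+\omega_\nu)2^{-n}.
\]
Apply Lemma~\ref{lem:poly} to each $p_\nu$ and add one basis for $a_0$. The total error is $O(2^{-n})$, with $T=n^{O(1)}$ and $N=n^{O(\log\log n)}$. Increasing $n$ by a constant removes the constant in the error.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
\paragraph{Part (a)}
We group the digits into blocks of doubling length. Longer blocks are less significant and need lower Taylor degree, so one short interpolation serves all blocks together.

Choose $A,\rho\ge1$ with $|f^{(k)}|/k!\le A\rho^k$ on $[0,1]$ for all $k$. Put
\[
L=\lfloor\log N\rfloor-1,\qquad a=2^L\in(N/4,N/2],\qquad\beta=\Bigl\lfloor\frac{\log T}{2L+3}\Bigr\rfloor,\qquad B=2^\beta.
\]
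Since $2L+3\le3\log N$, the hypothesis with $C$ large gives
\[
B\ge\max\{(4\rho)^2,(2a)^{a+1}\},\qquad B\ge T^{1/(6\log N)}.
\]
Let $X_1,\dots,X_a$ be the first base-$B$ digits of $x$. Define $x_0=X_1/B$ and
\[
Y_l(z)=\sum_{2^{l-1}<i\le2^l}X_iz^i,\qquad l=1,\dots,L.
\]
Then $0\le Y_l(1/B)<B^{-2^{l-1}}$, and $\bar x=x_0+\sum_lY_l(1/B)$ is within $B^{-a}$ of $x$.

For $\kappa\in\mathbb Z_{\ge0}^L$, write $|\kappa|=\sum_l\kappa_l$ and $\langle\kappa\rangle=\sum_l2^{l-1}\kappa_l$. Set
\[
\Phi(z)=\sum_{\langle\kappa\rangle<a}\frac{f^{(|\kappa|)}(x_0)}{|\kappa|!}\binom{|\kappa|}{\kappa}\prod_lY_l(z)^{\kappa_l}.
\]
At $z=1/B$, the same sum over all $\kappa$ is the Taylor series of $f(\bar x)$ about $x_0$. It converges to $f(\bar x)$ because $\rho/B<1$. Therefore
\[
|f(\bar x)-\Phi(1/B)|\le A\sum_{\langle\kappa\rangle\ge a}\rho^{|\kappa|}\binom{|\kappa|}{\kappa}B^{-\langle\kappa\rangle}
\le A\Bigl(\frac{4\rho}B\Bigr)^a\sum_{k\ge0}\Bigl(\rho\sum_l(4\rho)^{-2^{l-1}}\Bigr)^k\le2AB^{-a/2}.
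\]
The last step uses that the ratio of the geometric series is at most $1/3$. It follows that
\[
|f(x)-\Phi(1/B)|\le A(\rho+2)B^{-a/2}\le A(\rho+2)\,T^{-N/(48\log N)}.
\]

Each term of $\Phi$ has degree at most $2\langle\kappa\rangle<2a$. So $\Phi(1/B)=\sum_{j=0}^{2a-1}\lambda_j\Phi(j)$, with Lagrange weights independent of $x$. For each such $j$, the integers $Y_l(j)$ satisfy $0\le Y_l(j)<aB(2a)^a\le B^2$. The integer
\[
Z=X_1+\sum_{l=1}^LB^{2l-1}Y_l(j)<B^{2L+1}
\]
thus determines $X_1$ and all the $Y_l(j)$, and with them $\Phi(j)$.

Moreover, $Z$ is a fixed nonnegative integer combination of the first $a\beta$ bits of $x$. Its weights sum to less than $B^{2L+1}$, since the bound on $Z$ also holds when all these bits equal one. By Lemma~\ref{lem:count}, one basis computes $\lambda_j\Phi(j)$ in $(2a\beta+1)B^{2L+1}\le B^{2L+3}\le T$ steps. We use $2a\le N$ such bases, and each is $T$-coarse-to-fine.

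\paragraph{Part (b)}
Choose an interval $J\subset[0,1)$ of length $\delta$ on which $|f''|\ge\gamma>0$. Put $\Gamma=(5T^2P)^N$, and let $h=2^{-m}$ be the largest power of two with $\delta/h\ge\Gamma+2$. Then $J$ contains more than $\Gamma$ dyadic intervals $I=[\alpha,\alpha+h)$.

Fix a basis. We assign a \emph{type} to each $I$. If every spike is constant on $I$, the type is trivial. Otherwise, let $\tau$ be the first step whose spike is not constant on $I$. For $t\le\tau$ and $x\in I$ we have $u[t]=U_t+(x-\alpha)$ with a constant $U_t$, and $|U_\tau-V[\tau]|<h$.

Let $\tau'$ be the smaller of $\tau$ and the first step with $e_t>m$, taking $\tau'=\tau$ if there is no such step. The resets before $\tau'$ are multiples of $h$, so $U_{\tau'}\in h\mathbb Z$. The resets at steps $\tau'\le t<\tau$ have magnitude at most $Ph/2$. Hence $|U_{\tau'}-V[\tau]|<(1+TP/2)h$.

Define the type of $I$ to be $(\tau,U_{\tau'})$. There are at most $T(TP+3)+1\le5T^2P$ types. On two intervals of the same type, the outputs of the basis, as functions of $x-\alpha$, differ by a constant. Indeed, $\tau$ determines $\tau'$, the spikes before $\tau'$ are constant on each interval, and the potentials at $\tau'$ agree.

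By the pigeonhole principle, two intervals in $J$, with left ends $\alpha<\alpha'$, have the same type for all $N$ bases. So $\hat f(\alpha'+y)-\hat f(\alpha+y)$ is constant for $y\in[0,h)$. In contrast, $\psi(y)=f(\alpha'+y)-f(\alpha+y)$ satisfies $|\psi'|\ge\gamma h$. By \eqref{eq:basic} and the triangle inequality,
\[
\|f-\hat f\|_{L^1}\ge\frac{\gamma h^3}4\ge\frac{\gamma\delta^3}{32(\Gamma+2)^3}\ge c\,\Gamma^{-3}.
\]
This proves (b). \qed

\end{document}
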